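\documentclass[preprint,12pt]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newproof{proof}{Proof}
\newtheorem{mydef}{Definition}
\newtheorem{exam}{Example}

\newcommand{\TT}{\mathbb{T}}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\begin{frontmatter}

\title{Sharp asymptotic bounds for powers of matrices with a restricted field of values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A square matrix $A$ with field of values $W(A)$ and numerical radius $r(A)$ satisfies
$\|A^k\|\le 2r(A)^k$. Hn\v{e}tynkov\'a and Tich\'y described the cases of equality and asked,
for $k=1$, whether the constant $2$ can be lowered when $0\notin W(A)$. We determine how far
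it can be lowered for high powers. Let $\Omega$ be a compact convex subset of the closed unit
disk that meets the unit circle in a nonempty set of length $2\pi t$. We prove that the
maximum of $\|A^k\|$ over matrices of all orders with $W(A)\subseteq\Omega$ tends to $2^t$ as
$k\to\infty$. In particular, under the condition $0\notin W(A)$ the best constant tends to
$\sqrt2$, although it exceeds $\sqrt2$ for $k=2$. We also find the limit of the maximum of
$\|A^kp(A)\|$ for every fixed polynomial $p$. The lower bounds come from analogues of the
Crabb-Choi-Crouzeix matrix whose fields of values lie in $\Omega$, and the upper bounds from a
weighted resolvent inequality.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Let $\ip{x}{y}=y^*x$ be the Euclidean inner product on $\mathbb{C}^n$, and let $\|\cdot\|$
stand for the associated vector and matrix norms. The \emph{field of values} and the
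\emph{numerical radius} of $A\in\mathbb{C}^{n\times n}$ are
\[
W(A)\equiv\{\ip{Ax}{x}:\ \|x\|=1\},\qquad r(A)\equiv\sup_{\zeta\in W(A)}|\zeta|.
\]
The bound $\|A\|\le2r(A)$ and Berger's power inequality $r(A^k)\le r(A)^k$
(see \cite{Pe1966}) give
\begin{equation}\label{eq:basic}
\|A^k\|\le 2\,r(A)^k,\qquad k=1,2,\dots.
\end{equation}
Hn\v{e}tynkov\'a and Tich\'y \cite{HnTi2018} characterized the \emph{half-radial} matrices,
which attain \eqref{eq:basic} for $k=1$. From a theorem of Crabb \cite{Cr1971} they also
deduced that a nonzero $A$ attains \eqref{eq:basic} for a given $k<n$ exactly when $A/r(A)$
has the Crabb-Choi-Crouzeix matrix $C_k$ as an orthogonal summand. Here $C_k$ is the weighted
shift of order $k+1$ with the weights $\sqrt2,1,\dots,1,\sqrt2$ (the single weight $2$ if
$k=1$). Its field of values is the whole unit disk. They closed by asking whether the constant
in $\|A\|\le2r(A)$ can be improved on other classes of matrices, such as those with
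$0\notin W(A)$.

For the first power there is an answer. Drury \cite{Dr2024} proved the sharp bound
$\|A\|\le\sqrt{1+\sin^2\alpha}\;r(A)$ when $W(A)$ lies in the sector
$|\arg\zeta|\le\alpha\le\pi/2$, and Li and Wang \cite{LiWa2024} studied the cases of equality.
For higher powers, \eqref{eq:basic} is an instance of Crouzeix's inequality
$\|f(A)\|\le2\max_{W(A)}|f|$, recently proved by Jin \cite{Ji2026} and by Lorist and
Schwenninger \cite{LoSc2026}. Equality there, for a polynomial $f$ with $f(A)\ne0$, forces
$W(A)$ to be a disk and $f$ to be a monomial about its center; see
\cite[Theorem~12.2]{AhCzVi2026}, which builds on a rigidity theorem of Jin and confirms a
prediction of Greenbaum and Overton \cite{GrOv2018}. These results do not say what replaces
the constant $2$ in \eqref{eq:basic} when $W(A)$ is confined to a part of the disk.

We solve this problem in the limit $k\to\infty$. Let $\TT$ be the unit circle and $m$ the arc
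length measure on it, normalized by $m(\TT)=1$. Throughout, $\Omega$ is a compact convex subset
of the closed unit disk whose \emph{contact set} $E\equiv\Omega\cap\TT$ is nonempty. For a
polynomial $p$ put
\[
c_k(\Omega,p)\equiv\sup\{\|A^kp(A)\|:\ W(A)\subseteq\Omega\},\qquad
c_k(\Omega)\equiv c_k(\Omega,1),
\]
where $A$ ranges over square matrices of all orders. Our main result, Theorem~\ref{thm:main},
gives the limit of $c_k(\Omega,p)$ for every fixed $p$. For $p=1$ it reads
\begin{equation}\label{eq:intro}
\lim_{k\to\infty}c_k(\Omega)=2^{\,m(E)}.
\end{equation}
Thus only the length of the contact set matters. For the class $0\notin W(A)$, the best
constant in \eqref{eq:basic} tends to $\sqrt2$. For Drury's class it tends to
$2^{\alpha/\pi}$, which for small $\alpha>0$ is larger than the constant for $k=1$.

To prove the lower bound in \eqref{eq:intro}, we construct matrices of order $k+1$ that take
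over the role of $C_k$. Their fields of values lie in the convex hull of $E$, even when $E$ is
a Cantor set. The upper bound rests on a weighted resolvent inequality, whose unweighted case
is contained in the square function estimate of {\AA}hag, Czy\.z, and Virtanen
\cite[Theorem~1.5]{AhCzVi2026}. Both bounds come from the same identities for rank-one
perturbations.

Section~\ref{sec:basics} collects notation and the known results that we use.
Section~\ref{sec:main} proves the main theorem. Section~\ref{sec:cons} applies it to matrices
with $0\notin W(A)$, to Crouzeix's inequality, and to Crabb's bound on $\lim\|A^kx\|$.
Section~\ref{sec:concl} says what remains open.

\section{Preliminaries}\label{sec:basics}

We need bounded operators on complex Hilbert spaces, for which $W(A)$ and $r(A)$ are defined
as above. We write $\sigma(A)$ for the spectrum, $\re A=(A+A^*)/2$, and $vv^*$ for the map
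$x\mapsto\ip{x}{v}v$. \emph{Positive definite} means positive and invertible.

If $B$ is the compression of an operator $A$ to the span of $x,Ax,\dots,A^nx$, then
$W(B)\subseteq W(A)$ and $f(B)x=f(A)x$ for all polynomials $f$ of degree at most $n$. Hence
$c_k(\Omega,p)$ does not change if we allow all Hilbert space operators. By compactness, it is
attained by a matrix of order $k+\deg p+1$.

The following results are known.
\begin{enumerate}
\item[(K1)] If $r(A)\le1$, then $A=2X^*Y$ for some operators with $X^*X+Y^*Y=I$
(Ando \cite{An1973}).
\item[(K2)] If $r(A)\le1$, then $\lim_k\|A^kx\|$ exists for each $x$ and is at most
$\sqrt2\,\|x\|$ (Crabb \cite{Cr1971}).
\item[(K3)] For every polynomial $f$, $\|f(A)\|\le(1+\sqrt2)\sup_{W(A)}|f|$
(Crouzeix and Palencia \cite{CrPa2017}). Any absolute constant would serve us here.
\item[(K4)] If $N$ is \emph{hyponormal}, i.e., $NN^*\le N^*N$, then the closure of $W(N)$ is
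the convex hull $\conv\sigma(N)$; see Stampfli \cite{St1965}.
\end{enumerate}

A \emph{weight} is a bounded Borel function $w\ge0$ on $\TT$. We associate with it the function
\[
\Delta_w(s)\equiv\exp\int_\TT\log\Big(1+\frac{w}{s}\Big)\,dm,\qquad s>0,
\]
and the Toeplitz operator $T(w)$ on $\ell^2$, given in the standard basis $e_0,e_1,\dots$ by
$\ip{T(w)e_j}{e_i}=\int z^{j-i}w\,dm$. Szeg\H{o}'s formula \cite{GrSz1958} states that
$\ip{T(w)^{-1}e_0}{e_0}=\exp(-\int\log w\,dm)$ if $\inf w>0$. Consequently, if $\Phi$ is an
operator defined on $\ell^2$ with $\Phi^*\Phi=T(w)$, and $v=\Phi e_0$, then for $s>0$
\begin{equation}\label{eq:szego}
1-\ip{(\Phi\Phi^*+sI)^{-1}v}{v}=s\ip{(T(w)+sI)^{-1}e_0}{e_0}=\frac1{\Delta_w(s)}.
\end{equation}

The limit of $c_k(\Omega,p)$ will be the following number.

\begin{mydef}\label{def:Lambda}
For a nonempty compact set $E\subseteq\TT$ and a polynomial $p$, let
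\[
\Lambda(E,p)\equiv\inf_w\ \max_{z\in E}\ |p(z)|\,\Delta_w(w(z)),
\]
where $w$ ranges over the weights that vanish outside $E$ and whose restriction to $E$ is
positive and continuous.
\end{mydef}

\section{The limiting constant}\label{sec:main}

We begin with the rank-one identities. We then bound $c_k(\Omega,p)$ from above and from
below, and finally show that the two bounds agree in the limit.

\subsection{Rank-one identities}

\begin{lem}\label{lem:rankone}
Let $\Gamma$ be positive definite, and let $v$ be a vector such that
$\Gamma'\equiv\Gamma-vv^*\ge0$. Put $\eta(s)=1-\ip{(\Gamma+sI)^{-1}v}{v}$ for $s\ge0$, and
\[
D=\eta(\Gamma),\quad Z=\int_0^\infty e^{-\tau\Gamma}vv^*e^{-\tau\Gamma}\,d\tau,\quad
H=D+Z,\quad M=\Gamma D.
\]
Then $Z$ is compact, $H$ and $M$ are positive definite, and
\begin{equation}\label{eq:three}
Hv=v,\qquad \Gamma'H+H\Gamma=2M,\qquad \Gamma'HM^{-1}H=\eta(\Gamma').
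\end{equation}
\end{lem}

\begin{proof}
From $\Gamma'\ge0$ we get $\ip{\Gamma^{-1}v}{v}\le1$, so $\eta(s)>0$ for $s>0$. The operator
$Z$ is a norm convergent integral of positive operators of rank at most one. Hence $Z$ is
compact, and $D$, $H$, $M$ are positive definite. If $\mu$ is the spectral measure of $\Gamma$
at $v$, then
\begin{equation}\label{eq:eta}
\eta(s)=1-\int\frac{d\mu(t)}{s+t}.
\end{equation}
Integration in $\tau$ gives $Zv=\int(\Gamma+tI)^{-1}v\,d\mu(t)=(I-D)v$, that is, $Hv=v$.
Since $\Gamma Z+Z\Gamma=vv^*$, it follows that
\[
\Gamma'H=\Gamma H-vv^*=(D-Z)\Gamma.
\]
Adding $H\Gamma=(D+Z)\Gamma$ proves the second identity. Next, insert the integral for both
factors $Z$ in $ZD^{-1}Z$, and apply the Sherman-Morrison formula:
\begin{align*}
ZD^{-1}Z&=\int(\Gamma+tI)^{-1}vv^*(\Gamma+tI)^{-1}\,\frac{d\mu(t)}{\eta(t)}\\
&=\int\big((\Gamma'+tI)^{-1}-(\Gamma+tI)^{-1}\big)\,d\mu(t)=D-\eta(\Gamma').
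\end{align*}
Therefore $\Gamma'HM^{-1}H=(D-Z)D^{-1}(D+Z)=\eta(\Gamma')$. \qed
\end{proof}

\subsection{The upper bound}

For $w=1$, the next theorem says that $\sum_j\|B^jx\|^2\le\|x\|^2/(1-r(B))$. This case follows
from \cite[Theorem~1.5]{AhCzVi2026}, where it is proved by the sampling argument of
\cite{Ji2026}. A general weight allows us to localize the estimate on the circle.

\begin{thm}\label{thm:resolvent}
Let $B$ be a Hilbert space operator with $r(B)<1$, and let $w$ be a weight with $\inf w>0$.
Then for every vector $x$,
\begin{equation}\label{eq:weighted}
\int_\TT\frac{\|(zI-B)^{-1}x\|^2}{\Delta_w(w(z))}\,dm(z)\le\frac{\|x\|^2}{2(1-r(B))}.
\end{equation}
Moreover, for every Borel set $F\subseteq\TT$,
\begin{equation}\label{eq:local}
\int_F\|(zI-B)^{-1}x\|^2\,dm(z)\le\frac{2^{\,m(F)}\,\|x\|^2}{2(1-r(B))}.
\end{equation}
\end{thm}

\begin{proof}
Let $\mathcal H$ be the closure of the polynomials in $L^2(w\,dm)$, and let $S$ be the isometry
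of multiplication by $z$ on $\mathcal H$. The map $\Phi:\ell^2\to\mathcal H$, $\Phi e_j=z^j$,
is invertible and $\Phi^*\Phi=T(w)$. We apply Lemma~\ref{lem:rankone} to $\Gamma=\Phi\Phi^*$
and $v=\Phi e_0$. Here $\Gamma'=S\Gamma S^*$, and $\eta=1/\Delta_w$ on $(0,\infty)$ by
\eqref{eq:szego}.

Put $L=\Gamma S^*H$, so that $SL=\Gamma'H$. Because $S$ is an isometry and $s\eta(s)$ vanishes
at zero, \eqref{eq:three} yields
\[
SLM^{-1}L^*S^*=\eta(\Gamma')\Gamma'=SMS^*.
\]
Thus $C=M^{-1/2}LM^{-1/2}$ satisfies $CC^*=I$. Also by \eqref{eq:three},
\begin{equation}\label{eq:certificate}
2M-SL-(SL)^*=H(\Gamma-\Gamma')=vv^*.
\end{equation}
Define $K$ on $\mathcal H$ by $K\Phi e_j=B^jx$. The norms $\|B^j\|$ decay geometrically, so $K$
is a Hilbert-Schmidt operator. It satisfies $KS=BK$ and $Kv=x$. Multiply
\eqref{eq:certificate} by $K$ on the left and by $K^*$ on the right, and take traces. With
$K_1=KM^{1/2}$ we obtain
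\begin{equation}\label{eq:trace}
\|x\|^2=2\tr(K_1K_1^*)-2\re\tr(K_1^*BK_1C).
\end{equation}

We claim that the trace norm of $K_1^*BK_1$ is at most $r(B)\tr(K_1K_1^*)$. By approximation in
the Hilbert-Schmidt norm, it suffices to check this when $K_1$ has finite rank. The trace norm
then equals $\tr(K_1^*BK_1V)$ for a unitary $V$ on the range of $K_1^*$. In an orthonormal
eigenbasis $(f_i)$ of $V$, this trace is at most
\[
\sum_i|\ip{BK_1f_i}{K_1f_i}|\le r(B)\sum_i\|K_1f_i\|^2,
\]
as claimed. Since $\|C\|\le1$, \eqref{eq:trace} gives $\|x\|^2\ge2(1-r(B))\tr(KMK^*)$.

We have $M=\Phi\,\eta(T(w))\,\Phi^*$. The inverse of a compression of a positive definite
operator is at most the compression of its inverse, so $(T(w)+tI)^{-1}\le T(1/(w+t))$ for
$t>0$. By \eqref{eq:eta}, $\eta(T(w))\ge T(\eta\circ w)$. Hence
\[
\tr(KMK^*)\ge\sum_{i,j\ge0}\ip{B^ix}{B^jx}\int z^{j-i}\eta(w)\,dm
=\int\eta(w)\,\|(zI-B)^{-1}x\|^2\,dm,
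\]
which proves \eqref{eq:weighted}. For \eqref{eq:local}, take $w=1_F+\varepsilon$ and observe
that $\Delta_w(1+\varepsilon)\to2^{m(F)}$ as $\varepsilon\to0$. \qed
\end{proof}

Applied to $B=qA$, where $r(A)\le1$ and $0<q<1$, the theorem controls the means
$s_q(A,x)\ge0$ defined by
\[
s_q(A,x)^2\equiv2(1-q)\sum_{j\ge0}q^{2j}\|A^jx\|^2=2(1-q)\int_\TT\|(zI-qA)^{-1}x\|^2\,dm.
\]
Ando's factorization lets us pass from these means to a single power.

\begin{lem}\label{lem:transfer}
Let $r(A)\le1$, $0<q<1$, and $n\ge1$. Then for all vectors $x$ and $y$,
\[
|\ip{A^nx}{y}|\le
\frac{\big(s_q(A,x)+2\sqrt{1-q}\,\|x\|\big)\big(s_q(A^*,y)+2\sqrt{1-q}\,\|y\|\big)}{1-q^n}.
\]
\end{lem}

\begin{proof}
Write $A=2X^*Y$ as in (K1). Put $x_j=A^jx$, $\beta_j=\|Yx_j\|$, $d_0=\|x\|$, and
$d_j=\|Xx_j-Yx_{j-1}\|$ for $j\ge1$. Since
$2\ip{Xx_j}{Yx_{j-1}}=\|x_j\|^2=\|Xx_j\|^2+\beta_j^2$, we have
\[
d_j^2=\beta_{j-1}^2-\beta_j^2,\qquad j\ge1.
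\]
So $(\beta_j)$ is nonincreasing and $\sum_{j\ge0}d_j^2\le2\|x\|^2$. The triangle inequality for
the pairs $(Yx_{j-1},Yx_j)$ and $(Xx_j,Yx_j)$ gives $\sqrt2\,\beta_j\le\|x_j\|+d_j$, and this
also holds for $j=0$. Minkowski's inequality with the weights
$(1-q^2)q^{2j}\le2(1-q)q^{2j}$, $0\le j\le i$, now yields
\[
\sqrt{2(1-q^{2i+2})}\;\|YA^ix\|\le s_q(A,x)+2\sqrt{1-q}\,\|x\|.
\]
The same argument applies to $A^*=2Y^*X$ and $\|X(A^*)^ly\|$. Take
$i=\lfloor(n-1)/2\rfloor$ and $l=n-1-i$. Then $2l+2\ge2i+2\ge n$ and
$\ip{A^nx}{y}=2\ip{YA^ix}{X(A^*)^ly}$, which gives the result. \qed
\end{proof}

\begin{lem}\label{lem:upper}
For every polynomial $p$, $\limsup_k c_k(\Omega,p)\le\Lambda(E,p)$.
\end{lem}

\begin{proof}
Fix $\lambda>\Lambda(E,p)$ and $\varepsilon>0$. Choose $w_0$ as in
Definition~\ref{def:Lambda} with $|p|\Delta_{w_0}(w_0)<\lambda$ on $E$. Extend $w_0|_E$ to a
positive continuous function on $\TT$, multiply it by $e^{-t\dist(z,E)}$, and call the result
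$w$. As $t\to\infty$, $\Delta_w(s)\to\Delta_{w_0}(s)$ uniformly for $s\ge\min_Ew_0$. For a
large fixed $t$, the positive continuous function $\omega=\lambda/\Delta_w(w)$ therefore
satisfies $|p|\le\theta\omega$ on $E$ with some $\theta\in(0,1)$.

By Tietze's theorem, $p=h\theta\omega$ on $E$, where $h$ is continuous on $\TT$ and $|h|\le1$.
Approximate $\sqrt{\theta\omega}$ and $h\sqrt{\theta\omega}$ uniformly by trigonometric
polynomials, and multiply both by a high power $z^l$. This gives polynomials $f_1,f_2$ with
\[
|f_1|^2\le\omega,\quad|f_2|^2\le\omega\quad\mbox{on }\TT,\qquad
|z^{2l}p-f_1f_2|\le\varepsilon\quad\mbox{on }E.
\]

Let $W(A)\subseteq\Omega$ and $n=k-2l$. All estimates below are uniform in $A$. By compactness,
$\limsup_n\max_\Omega|\zeta^n(\zeta^{2l}p-f_1f_2)|\le\varepsilon$. So (K3) gives
\[
\|A^kp(A)-A^nf_1(A)f_2(A)\|\le3\varepsilon
\]
for large $k$. Put $B=qA$ with $0<q<1$. Since $\|A^j\|\le2$ for all $j$, there is a constant
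$\kappa$, depending only on $f_1$ and $f_2$, such that $\|f_i(B)\|\le\kappa$ and
\[
\|A^nf_1(A)f_2(A)-A^nf_1(B)f_2(B)\|\le\kappa(1-q).
\]

Let $x,y$ be unit vectors. For $j\ge0$, the coefficient of $z^{-j-1}$ in $f_1(z)(zI-B)^{-1}x$
is $B^jf_1(B)x$. By Bessel's inequality and \eqref{eq:weighted},
\[
s_q(A,f_1(B)x)^2\le2(1-q)\int_\TT\omega\,\|(zI-B)^{-1}x\|^2\,dm\le\lambda.
\]
Using $B^*$, the polynomial $\overline{f_2(\bar z)}$, and the weight $w(\bar z)$, we get
$s_q(A^*,f_2(B)^*y)^2\le\lambda$ in the same way. Lemma~\ref{lem:transfer}, applied to
$f_1(B)x$ and $f_2(B)^*y$, now shows that for large $k$
\[
c_k(\Omega,p)\le\frac{\big(\sqrt\lambda+2\kappa\sqrt{1-q}\,\big)^2}{1-q^n}
+\kappa(1-q)+3\varepsilon.
\]
Let $k\to\infty$, then $q\to1$, and finally $\varepsilon\to0$ and $\lambda\to\Lambda(E,p)$. \qed
\end{proof}

\subsection{Analogues of the Crabb-Choi-Crouzeix matrix}

The main difficulty in the lower bound is to keep the field of values inside $\conv E$. The
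following lemma obtains this from hyponormality.

\begin{lem}\label{lem:hypo}
Let $V$ be unitary, let $Q$ be positive definite, and suppose that $P\equiv VQV^*$ satisfies
$P^2\le Q^2$. Put
\[
N=VQ,\qquad R=\tfrac12(P+Q),\qquad A=R^{-1/2}NR^{-1/2}.
\]
Then $\sigma(V)\subseteq\sigma(A)$ and $W(A)\subseteq\conv\sigma(V)$.
\end{lem}

\begin{proof}
Let $\zeta\in\sigma(V)$, and take unit vectors with $(V-\zeta I)x_n\to0$. Then
$\ip{(Q-P)x_n}{x_n}\to0$. The square root is operator monotone, so $Q-P\ge0$, and hence
$(Q-P)x_n\to0$. Since $N=PV$,
\[
(N-\zeta R)x_n=P(V-\zeta I)x_n-\tfrac{\zeta}{2}(Q-P)x_n\to0.
\]
Thus $\zeta\in\sigma(A)$.

Multiplying $V$ by a unimodular number changes neither $P$ nor $R$. For the second assertion it
is therefore enough to show that $\re V\le hI$ implies $\re N\le hR$ when $-1\le h\le1$. For
$h=1$ this follows from $2(R-\re N)=(I-V)Q(I-V)^*$. The case $h=-1$ is a limit of the others.

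In the remaining cases, write $h=2a/(1+a^2)$ with $-1<a<1$. Consider the unitary operator
$V_a=(V-aI)(I-aV)^{-1}$ and $N_a=V_aQ$. Expanding the products, we find
\begin{align}
(I-aV)(\re N_a)(I-aV)^*&=(1+a^2)(\re N-hR),\label{eq:moebius}\\
(I-aV)(\re V_a)(I-aV)^*&=(1+a^2)(\re V-hI),\nonumber\\
(I-aV)(N_a^*N_a-N_aN_a^*)(I-aV)^*&=(1-a^2)(Q^2-P^2).\nonumber
\end{align}
So $\re V_a\le0$, and $N_a$ is hyponormal. A boundary point $\xi$ of $\sigma(N_a)$ admits unit
vectors with $(N_a-\xi I)x_n\to0$. Hyponormality gives $(N_a-\xi I)^*x_n\to0$. Therefore
$(Q^2-|\xi|^2I)x_n\to0$, and so $(Q-|\xi|I)x_n\to0$. It follows that
$\re\xi=|\xi|\lim_n\re\ip{V_ax_n}{x_n}\le0$. By (K4), $\re N_a\le0$, and \eqref{eq:moebius}
completes the proof. \qed
\end{proof}

In the rest of this subsection we assume that $m(E)>0$. Let $U$ be multiplication by $z$ on
$L^2(E)=L^2(E,m)$. Other bounded functions are also identified with their multiplication
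operators. We call a positive definite operator $G$ on $L^2(E)$ \emph{admissible} if
\[
\frac{\ip{GUf}{f}}{\ip{Gf}{f}}\in\conv E\qquad\mbox{for all }f\ne0.
\]
This says that the field of values of $U$ in the inner product $\ip{Gf}{g}$ lies in $\conv E$.

\begin{lem}\label{lem:metric}
Let $w$ be a weight that vanishes outside $E$, and let $\varepsilon>0$. Put $v=\sqrt w$ and
$\gamma=\Delta_w(w+2\varepsilon)$, as functions on $E$. There is an admissible $G$ such that
$Gv=v$ and, in the strong operator topology,
\[
U^{-j}GU^j\to\gamma,\qquad U^{-j}G^{-1}U^j\to\gamma^{-1}\qquad\mbox{as }j\to+\infty.
\]
\end{lem}

\begin{proof}
Define $\Phi:\ell^2\to L^2(E)$ by $\Phi e_j=U^jv$, so that $\Phi^*\Phi=T(w)$. We apply
Lemma~\ref{lem:rankone} to $\Gamma=\Phi\Phi^*+\varepsilon I$ and $v$. Now
$\Gamma'=U\Gamma U^*$, and $\eta(s)=1/\Delta_w(s+\varepsilon)$ by \eqref{eq:szego}. Set
$G=H^{-1}$. Then $Gv=v$.

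Fourier expansion of $vf$ gives $\sum_{i\in\mathbb Z}\ip{f}{U^iv}U^iv=wf$. Hence
\[
U^{-j}\Gamma U^j=\varepsilon I+\sum_{i\ge-j}(U^iv)(U^iv)^*\to w+\varepsilon
\]
strongly, and so $U^{-j}DU^j\to\eta(w+\varepsilon)=\gamma^{-1}$. Since $Z$ is compact and
$U^j\to0$ weakly, $U^{-j}ZU^j\to0$ strongly. Thus $U^{-j}HU^j\to\gamma^{-1}$. The inverses are
uniformly bounded, so they converge strongly to $\gamma$.

It remains to prove admissibility. Let $\Xi=M^{1/2}$, which commutes with $\Gamma$, and put
\[
R=\Xi G\Xi,\qquad N=\Xi GU\Xi,\qquad P=\Xi G\Gamma'H\Xi^{-1}.
\]
The second identity in \eqref{eq:three} gives $P+\Gamma=2R$. The third gives
$P=\Xi G\eta(\Gamma')G\Xi$, so $P$ is positive definite. From the two expressions for $P$ and
from $\Gamma'=U\Gamma U^*$ we obtain
\begin{gather*}
P^2=\Xi G\Gamma'\eta(\Gamma')G\Xi=\Xi GUMU^*G\Xi=NN^*,\\
PN=\Xi G\Gamma'U\Xi=N\Gamma.
\end{gather*}
Therefore the invertible operator $V=P^{-1}N$ is unitary, $N=V\Gamma$, and $P=V\Gamma V^*$.
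Moreover, $RP=RP^*=\Xi\Gamma'G\Xi$, and consequently
\[
\Gamma^2-P^2=2(\Gamma R-RP)=2\,\Xi(\Gamma-\Gamma')G\Xi=2\,\Xi vv^*\Xi\ge0.
\]
Thus Lemma~\ref{lem:hypo} applies with $Q=\Gamma$. The operator $A=R^{-1/2}NR^{-1/2}$ is
similar to $R^{-1}N=\Xi^{-1}U\Xi$. So $\sigma(V)\subseteq\sigma(U)\subseteq E$, and
$W(A)\subseteq\conv E$. For $f=\Xi R^{-1/2}g$ we have $\ip{GUf}{f}=\ip{Ag}{g}$ and
$\ip{Gf}{f}=\|g\|^2$. Hence $G$ is admissible. \qed
\end{proof}

To see the connection with $C_k$, take $E=\TT$, $w=1$, and let $\varepsilon\to0$. Then $G$ is
diagonal in the basis $(z^j)$, and its entries for $j=0,1,2,\dots$ tend to $1,2,2,\dots$. On
these vectors $U$ becomes the shift with the weights $\sqrt2,1,1,\dots$, which is one end of
$C_k$. In general, we obtain the other end by reversing time. We join the two ends by a slowly
varying quadratic partition of unity, a device borrowed from the localization of Schr\"odinger
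operators \cite[Chapter~3]{CFKS1987}.

\begin{lem}\label{lem:lower}
Let $w$ be a weight that vanishes outside $E$ and is positive almost everywhere on $E$. Then
for every polynomial $p$,
\[
\liminf_{k\to\infty}c_k(\Omega,p)\ge\frac{\int_E|p|\,\Delta_w(w)\,w\,dm}{\int_Ew\,dm}.
\]
\end{lem}

\begin{proof}
Fix $\varepsilon>0$, and let $v$, $\gamma$, $G$ be as in Lemma~\ref{lem:metric}. All limits of
operators in this proof are strong limits of uniformly bounded sequences.

\emph{The second end.} Let $\mathcal Jf=\bar f$, so that $\mathcal JU=U^*\mathcal J$. Choose a
Borel function $\psi$ on $E$ with $|\psi|=\gamma$ and $\psi p=\gamma|p|$, and put
$G_-=\bar\psi\,\mathcal JG^{-1}\mathcal J\,\psi$. For $g=G^{-1}\mathcal J\psi f$ we have
\[
\ip{G_-f}{f}=\ip{Gg}{g},\qquad\ip{G_-Uf}{f}=\ip{GUg}{g}.
\]
So $G_-$ is admissible. Also $U^jG_-U^{-j}\to\bar\psi\gamma^{-1}\psi=\gamma$ as $j\to+\infty$.
For a given $k$ we use the admissible operators
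\[
G_1=G,\qquad G_2=U^kG_-U^{-k}.
\]
Both $U^{-j}G_1U^j$ and $U^{-j}G_2U^j$ tend to $\gamma$ when $j\to\infty$ and $k-j\to\infty$.

\emph{Joining the ends.} For a bounded real sequence $(a_n)_{n\in\mathbb Z}$, let $[a_n]$ be
the compression to $L^2(E)$ of the operator $z^n\mapsto a_nz^n$ on $L^2(\TT)$. This
correspondence is linear, preserves order, and does not increase the norm. It satisfies
$[1]=I$ and $U^{-j}[a_n]U^j=[a_{n+j}]$, and it turns bounded pointwise convergence into strong
convergence. Fix a $C^1$ function $\vartheta:\mathbb R\to[0,\pi/2]$ that equals $0$ on
$(-\infty,0]$ and $\pi/2$ on $[1,\infty)$. Put $\chi_1=\cos\vartheta$,
$\chi_2=\sin\vartheta$, $\Pi_i=[\chi_i(n/k)]$, and
\[
\widehat G_k=\sum_{i=1}^2\Pi_iG_i\Pi_i,\qquad
A_k=\widehat G_k^{-1}\sum_{i=1}^2\Pi_iG_iU\Pi_i.
\]
Since $\Pi_1+\Pi_2\ge I$, we have $\|\Pi_1f\|^2+\|\Pi_2f\|^2\ge\frac12\|f\|^2$. Hence
$\widehat G_k$ is positive definite, and $\widehat G_k$ and $\widehat G_k^{-1}$ are bounded
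uniformly in $k$. For $f\ne0$,
\[
\frac{\ip{\widehat G_kA_kf}{f}}{\ip{\widehat G_kf}{f}}
=\frac{\sum_i\ip{G_iU\Pi_if}{\Pi_if}}{\sum_i\ip{G_i\Pi_if}{\Pi_if}}\in\conv E.
\]
So in the inner product given by $\widehat G_k$, the field of values of $A_k$ lies in
$\conv E\subseteq\Omega$. The required matrix is the compression of $A_k$, in this inner
product, to the span of $v,A_kv,\dots,A_k^{k+\deg p}v$. It shows that
\begin{equation}\label{eq:ratio}
c_k(\Omega,p)^2\ge\frac{\ip{\widehat G_ky_k}{y_k}}{\ip{\widehat G_kv}{v}},
\qquad y_k=A_k^k\,p(A_k)v.
\end{equation}

\emph{The error caused by joining.} With
$\Pi_i'=\big[k\big(\chi_i(\frac{n-1}k)-\chi_i(\frac nk)\big)\big]$ we have
$U\Pi_i-\Pi_iU=\frac1k\Pi_i'U$. Therefore
\[
A_k-U=\frac1k\,\widehat G_k^{-1}\Theta_kU,\qquad\Theta_k=\sum_{i=1}^2\Pi_iG_i\Pi_i'.
\]
The operators $\Theta_k$ are uniformly bounded. In the original norm of $L^2(E)$ we thus have
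$\|A_k-U\|=O(1/k)$, and the powers $A_k^j$, $0\le j\le k$, are uniformly bounded. If
$0<\tau<1$ and $j=\lceil\tau k\rceil$, then as $k\to\infty$
\[
U^{-j}\Theta_kU^j\to-\gamma\sum_{i=1}^2\chi_i(\tau)\chi_i'(\tau)=0,
\]
because $\chi_1^2+\chi_2^2=1$. Now $A_k^k-U^k=\sum_{j=1}^kA_k^{k-j}(A_k-U)U^{j-1}$. For each
fixed $f$ and some constant $\kappa$, dominated convergence gives
\[
\|A_k^kf-U^kf\|\le\frac\kappa k\sum_{j=1}^k\|\Theta_kU^jf\|
=\kappa\int_0^1\|\Theta_kU^{\lceil\tau k\rceil}f\|\,d\tau\to0.
\]
Since also $p(A_k)v\to pv$, we conclude that $\|y_k-U^kpv\|\to0$.

\emph{The norms at the two ends.} As $k\to\infty$, we have $\Pi_1\to I$ and $\Pi_2\to0$,
whereas $U^{-k}\Pi_1U^k\to0$ and $U^{-k}\Pi_2U^k\to I$. So the denominator in \eqref{eq:ratio}
tends to $\ip{Gv}{v}=\|v\|^2$. With the real function $g=\gamma|p|v$, the numerator tends to
\[
\ip{G_-pv}{pv}=\ip{G^{-1}g}{g}\ge\frac{|\ip{g}{v}|^2}{\ip{Gv}{v}}
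=\frac{\big(\int_E\gamma|p|w\,dm\big)^2}{\|v\|^2}.
\]
Hence $\liminf_kc_k(\Omega,p)\ge\int_E\gamma|p|w\,dm\big/\int_Ew\,dm$. As $\varepsilon$
decreases to zero, $\gamma$ increases to $\Delta_w(w)$ almost everywhere on $E$, and the lemma
follows. \qed
\end{proof}

\subsection{Agreement of the two bounds}

A suitable choice of the weight now gives the main result.

\begin{thm}\label{thm:main}
Let $\Omega$ be a compact convex subset of the closed unit disk such that $E=\Omega\cap\TT$ is
nonempty. Then for every fixed polynomial $p$,
\[
\lim_{k\to\infty}c_k(\Omega,p)=\Lambda(E,p).
\]
If $m(E)>0$ and $p\ne0$, then, with $\|p\|_E=\max_E|p|$,
\begin{equation}\label{eq:sandwich}
\frac{2^{\,m(E)}}{m(E)}\int_E|p|\,dm\ \le\ \Lambda(E,p)\ \le\
\|p\|_E\,\exp\int_E\log\Big(1+\frac{|p|}{\|p\|_E}\Big)\,dm.
\end{equation}
In all cases, $\lim_kc_k(\Omega)=2^{\,m(E)}$.
\end{thm}

\begin{proof}
Put $\ell=\liminf_kc_k(\Omega,p)$. By Lemma~\ref{lem:upper}, the first assertion reduces to
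$\Lambda(E,p)\le\ell$. Matrices of order one give $\ell\ge\|p\|_E$. If $m(E)=0$, then
$\Lambda(E,p)=\|p\|_E$, and all assertions hold. So assume that $m(E)>0$.

Fix $\delta>0$ and put $\phi=\delta(1+\lfloor|p|/\delta\rfloor)$, so that
$\max(|p|,\delta)\le\phi\le|p|+\delta$. Let $E_1,\dots,E_n$ be the level sets of $\phi$ in $E$
that have positive measure, and let $\phi_i$ be the value on $E_i$. For $w=\sum_iw_i1_{E_i}$
with all $w_i>0$, consider the numbers
\[
\phi_i\Delta_w(w_i)=\phi_i\prod_{j=1}^n\Big(1+\frac{w_j}{w_i}\Big)^{m(E_j)},
\qquad i=1,\dots,n.
\]
Their maximum is continuous in $w$, is invariant under scaling, and tends to infinity with
$\max_iw_i/\min_iw_i$. It therefore attains a minimum $\lambda$. At a minimizer $w$, all $n$
numbers equal $\lambda$. Indeed, otherwise we could multiply those $w_i$ for which the value is
$\lambda$ by a common factor slightly larger than one. This would strictly decrease the
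corresponding numbers and keep the others below $\lambda$.

Fix a minimizer $w$. Jensen's inequality gives $s\Delta_w(s)\le s+\int w\,dm$, and hence
$\int_Ew\Delta_w(w)\,dm\le2\int w\,dm$. As $|p|\ge\phi-\delta$, Lemma~\ref{lem:lower} yields
$\ell\ge\lambda-2\delta$.

The function $\Delta_w$ is a decreasing homeomorphism of $(0,\infty)$ onto $(1,\infty)$. Since
$\ell\ge\|p\|_E$, the equation
\[
\Delta_w(u(z))=\frac{\ell+2\delta}{\max(|p(z)|,\delta)},\qquad z\in E,
\]
defines a positive continuous function $u$ on $E$. Extend it by zero. On $E_i$ we have
$\Delta_w(u)\ge\lambda/\phi_i=\Delta_w(w_i)$. Thus $u\le w$ almost everywhere, and so
$\Delta_u\le\Delta_w$. It follows that $|p|\Delta_u(u)\le\ell+2\delta$ at every point of $E$.
Hence $\Lambda(E,p)\le\ell+2\delta$, and we let $\delta\to0$.

The left inequality in \eqref{eq:sandwich} is Lemma~\ref{lem:lower} with $w=1_E$. For the right
one, use $w=(|p|+\delta)1_E$ in Definition~\ref{def:Lambda}. The function
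$s\Delta_w(s)=\exp\int_\TT\log(s+w)\,dm$ is increasing, so $|p|\Delta_w(w)$ is at most its
value at $s=\|p\|_E+\delta$. Now let $\delta\to0$. For $p=1$, both sides of
\eqref{eq:sandwich} equal $2^{m(E)}$. \qed
\end{proof}

\section{Consequences for the constant 2}\label{sec:cons}

We return to the question of \cite{HnTi2018}. Consider the circular segments
\[
\Omega_\alpha\equiv\{\zeta:\ |\zeta|\le1,\ \re\zeta\ge\cos\alpha\},\qquad0<\alpha<\pi.
\]
By scaling and rotation, for $\alpha<\pi/2$ the number $c_k(\Omega_\alpha)$ is the best
constant in \eqref{eq:basic} among matrices with $\dist(0,W(A))\ge r(A)\cos\alpha$. Likewise,
$c_k(\Omega_{\pi/2})$ is the best constant among matrices with $0\notin W(A)$. To see that it
cannot be lowered on that class, replace an extremal matrix $A$ by $(1-t)A+tI$ and let $t$
decrease to zero.

\begin{thm}\label{thm:segment}
Let $0<\alpha<\pi$. Then:
\begin{enumerate}
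\item $\lim_kc_k(\Omega_\alpha)=2^{\alpha/\pi}$,
\item $c_k(\Omega_\alpha)\le2^{\alpha/\pi}+K_\alpha\sqrt{(\log k)/k}$ for all $k\ge2$, where
$K_\alpha$ depends only on~$\alpha$,
\item $\sup_{k\ge1}c_k(\Omega_\alpha)<2$,
\item $c_1(\Omega_\alpha)=\frac12\big(\sqrt{8+\cos^2\alpha}-\cos\alpha\big)$.
\end{enumerate}
\end{thm}

\begin{proof}
The first assertion is a case of Theorem~\ref{thm:main}.

In the second we may assume that $k$ is large. Put $\delta=\sqrt{(\log k)/k}$ and
$q=1-\delta^2$, so that $q^k\le1/k$. There is $\kappa>0$ such that
$\cos\alpha-\cos\theta\ge2\kappa(|\theta|-\alpha)$ for $\alpha\le|\theta|\le\pi$. Let
$W(A)\subseteq\Omega_\alpha$ and $\delta\le\min(\kappa,\pi-\alpha)$. For
$\alpha+\delta\le|\theta|\le\pi$, the distance from $e^{\ii\theta}$ to $W(qA)$ is at least
$\kappa(|\theta|-\alpha)$, and the reciprocal of this distance bounds
$\|(e^{\ii\theta}I-qA)^{-1}\|$. On the arc $|\theta|\le\alpha+\delta$ we use
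\eqref{eq:local}. For unit vectors $x$ this gives
\[
s_q(A,x)^2\le2^{(\alpha+\delta)/\pi}+\frac{2\delta}{\pi\kappa^2}.
\]
The same holds for $A^*$, and the assertion follows from Lemma~\ref{lem:transfer}.

Suppose next that $c_k(\Omega_\alpha)=2$ for some $k$. An extremal matrix of order $k+1$ then
has numerical radius one, and it is unitarily similar to $C_k$ by \cite[Lemma~13]{HnTi2018}.
This is impossible, because $W(C_k)$ is the unit disk. Together with the first assertion, this
proves the third.

Finally, let $d=\cos\alpha$, and let $\varrho\in(1,2)$ solve $\varrho^2+d\varrho=2$. We show
that $c_1(\Omega_\alpha)=\varrho$. The upper bound uses Mirman's triangle argument
\cite{Mi1968}. Put $\beta=\arccos(1/\varrho)$. The triangle with the vertices
$\zeta_1=\varrho$ and $\zeta_{2,3}=\varrho e^{\pm2\ii\beta}$ is given by
$\re(e^{\pm\ii\beta}\zeta)\le1$ and $\re\zeta\ge d$, so it contains $\Omega_\alpha$. If
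$W(A)\subseteq\Omega_\alpha$, substituting $\re A$ and $\im A$ into the barycentric coordinates
gives matrices $P_i\ge0$ with $\sum P_i=I$ and $\sum\zeta_iP_i=A$. The Cauchy-Schwarz
inequality then yields $\|A\|\le\varrho$. For the lower bound take
\[
A=\left[\begin{array}{cc}a&b\\-b&d\end{array}\right],\qquad
a=\frac{\varrho^2+2}{3\varrho},\qquad b=\frac2\varrho\sqrt{\frac{\varrho^2-1}3}.
\]
Here $d<a<1$, $b<1$, and
\[
\det\big(I-\re(e^{\ii\theta}A)\big)=(1-b^2)(1-\varrho\cos\theta)^2\ge0.
\]
So $W(A)\subseteq\Omega_\alpha$. Since $(\varrho-a)(\varrho+d)=b^2$, the number $\varrho$ is an
eigenvalue of $\mathrm{diag}(1,-1)A$, and $\|A\|\ge\varrho$. \qed
\end{proof}

For $\alpha=\pi/2$, the last assertion recovers Drury's constant $\sqrt2$, which is also the
limit as $k\to\infty$. One might therefore expect $\sqrt2$ to work for all powers when
$0\notin W(A)$. The following example rules this out.

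\begin{exam}
Let
\[
A=\frac13\left[\begin{array}{rrr}3&2&0\\-2&0&2\\0&-2&0\end{array}\right],\qquad
A^2=\frac19\left[\begin{array}{rrr}5&6&4\\-6&-8&0\\4&0&-4\end{array}\right].
\]
Then $\re A\ge0$. The matrix $I-\re(e^{\ii\theta}A)$ has a positive definite trailing
$2\times2$ block, and its determinant is $(1-\cos\theta)(1-2\cos\theta)^2/9\ge0$. Hence
$W(A)\subseteq\Omega_{\pi/2}$. For $x=(4,5,1)^T$ we have $9A^2x=(54,-64,12)^T$. Thus
$81\|A^2\|^2\ge7156/42>169$, and
\[
c_2(\Omega_{\pi/2})>\frac{13}9>\sqrt2.
\]
\end{exam}

For $0<\alpha\le\pi/2$, the sector $\{|\zeta|\le1,\ |\arg\zeta|\le\alpha\}$ has the same
contact set as $\Omega_\alpha$. So the best constant in \eqref{eq:basic} for Drury's class also
tends to $2^{\alpha/\pi}$.

Theorem~\ref{thm:main} also applies to Crouzeix's inequality for the polynomials
$f_k(\zeta)=\zeta^kp(\zeta)$. Normalize $\|p\|_E=1$, so that $\max_\Omega|f_k|\to1$. The least
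$c$ such that $\|f_k(A)\|\le c\max_\Omega|f_k|$ whenever $W(A)\subseteq\Omega$ then tends to
\[
\Lambda(E,p)\le\exp\int_E\log(1+|p|)\,dm.
\]
The limit equals $2$ exactly when $E=\TT$ and $|p|=1$ on $\TT$, that is, when $\Omega$ is the
disk and $p$ is a monomial. For this family of polynomials, we thus have a quantitative
counterpart of the equality theorem of \cite{AhCzVi2026} in which the order of the matrix may
grow.

Finally, we obtain the sharp form of Crabb's bound (K2) for operators with a given spectrum on
the unit circle. Here the shape of $W(A)$ is not restricted.

\begin{thm}\label{thm:crabb}
Let $A$ be a Hilbert space operator with $r(A)\le1$, and let $E=\sigma(A)\cap\TT$. Then for
every vector $x$,
\[
\lim_{k\to\infty}\|A^kx\|\le2^{\,m(E)/2}\,\|x\|,\qquad
\limsup_{k\to\infty}\|A^k\|\le2^{\,m(E)}.
\]
For each nonempty compact $E\subseteq\TT$, both constants are best possible.
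\end{thm}

\begin{proof}
Let $F\supseteq E$ be open in $\TT$. The operators $(zI-qA)^{-1}$ are uniformly bounded for
$z\in\TT\setminus F$ and $0\le q\le1$. Applying \eqref{eq:local} on $F$ and then shrinking $F$,
we get
\[
\limsup_{q\to1}\ \sup_{\|x\|=1}s_q(A,x)^2\le2^{\,m(E)}.
\]
The same holds for $A^*$. By (K2), $\lim_k\|A^kx\|$ exists, so it equals
$\lim_{q\to1}s_q(A,x)$. This gives the first bound. The second follows from
Lemma~\ref{lem:transfer} on letting $n\to\infty$ and then $q\to1$.

If $m(E)=0$, a unitary operator with spectrum $E$ attains both bounds. Let $m(E)>0$, and take
$w=1_E$ in Lemma~\ref{lem:metric}. Then
\[
\frac{\ip{GU^kv}{U^kv}}{\ip{Gv}{v}}\to\Big(1+\frac1{1+2\varepsilon}\Big)^{m(E)}.
\]
So $U$, in the inner product given by $G$, comes arbitrarily close to the first bound. The
orthogonal sum over $k$ of matrices attaining $c_k(\conv E)$ attains the second, by
Theorem~\ref{thm:main}. The fields of values and the spectra of these operators lie in
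$\conv E$. Adding a unitary summand with spectrum $E$ makes their spectrum on $\TT$ equal
to~$E$. \qed
\end{proof}

\section{Conclusions}\label{sec:concl}

When the field of values is confined to a compact convex part of the unit disk with nonempty
contact set $E$, the bound $2$ on high powers improves in the limit to $2^{m(E)}$, and no
further. Matrices of order $k+1$ suffice to approach this value for the $k$th power. Keeping
the origin out of the field of values lowers the limit to $\sqrt2$, and gives a constant
smaller than $2$ that is valid for all powers at once.

We have not determined $c_k(\Omega_\alpha)$ for any fixed $k\ge2$, and our lower bound comes
without a rate of convergence. In particular, the best constant valid for all $k$ under the
condition $0\notin W(A)$ remains unknown. The results above place it strictly between $13/9$
and $2$.

\end{document}
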